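\documentclass[runningheads,10pt]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{A Short Analysis of Greedy Healthcare Rationing with Dynamic Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Analysis of Greedy Healthcare Rationing}
\institute{}
\maketitle

\begin{abstract}
Scarce medical supplies often have to be handed out day by day, before it is
known who will turn up later. Ganesh, Ghosal, Prakash and Nimbhorkar model this
situation with category quotas, positive priority factors between
$\alpha_{\min}$ and $\alpha_{\max}$, and a discount factor $\delta\in(0,1)$
common to all agents. Their main theorem concerns the polynomial-time algorithm
that maximizes the utility of each day in turn. Its competitive ratio is
$1+\delta$ under daily quotas, and
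$1+\delta+(\alpha_{\max}/\alpha_{\min})\delta$ when categories also have overall
quotas.

We prove both bounds, for the same algorithm and under arbitrary tie-breaking,
with one short exchange argument. On each day we make room for the greedy choice
by deleting assignments from the best plan that is still possible. There are
three kinds of deletion, one for each term of the larger ratio. The argument
needs no alternating paths and no other result from matching theory.
\end{abstract}

\section{Introduction}
When vaccines or hospital beds are in short supply, health authorities commonly
divide them among categories, such as medical staff or the elderly. A person may
qualify for several categories, so deciding who is served, and from which quota,
is a matching problem. Pathak et al.~\cite{Pathak} and Aziz and
Brandl~\cite{Aziz} study this problem when all units are allocated at once.

Ganesh, Ghosal, Prakash and Nimbhorkar~\cite{Ganesh} add a time dimension. In
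their models, units are delivered daily, people can attend only on some days, and
the benefit of serving a person decays geometrically. Their main theorem bounds
the loss of the greedy algorithm, which does as well as it can today and ignores
tomorrow. The proof charges every agent served by an optimal solution to an agent
served by the algorithm. To construct these charges, it decomposes the symmetric
difference of two $b$-matchings into cycles and paths, and separates the paths by
parity and by the type of their endpoints. Overall quotas require a second
charging scheme.

We show that this construction can be dropped. The greedy rule already compares
the \emph{total} utility of today's choice with that of any alternative for
today. It only remains to bound the damage to later days, and each assignment
made today displaces at most one later assignment through its agent and one
through its category.

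\subsection{Related Work}
The closest work is~\cite{Ganesh}, to which the models, the algorithm and both
bounds are due. We refer throughout to its arXiv version, and we know of no other
proof of the full theorem. Gafni and Yaish~\cite[Proposition~2]{Gafni} obtain the
ratio $1+\delta$ (in our convention) for greedy packet scheduling with discounts.
Their setting corresponds to a single category, one unit per day, intervals of
availability and no overall quota.

The method we use is a standard one. Following the best extension of the greedy
solution from one step to the next is how Mestre~\cite{Mestre} analyzes the
greedy algorithm on $k$-extendible systems. There, single elements are chosen in
order of decreasing weight, while here a step is a whole day and the order is
dictated by time. Similar ideas appear in packet scheduling, where one modifies
the adversary's buffer to agree with the algorithm's~\cite{Li}, and in Chan and
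Bambos's analysis of greedy scheduling with decaying rewards through the optimal
value function~\cite{Chan}. Our contribution is to apply this method to the
rationing models. No result of these papers is needed in the proof.

\subsection{The Models}
We restate the two models of~\cite{Ganesh}, writing a matching as a set of
triples.

\paragraph{Model 1:}
There are finite sets $A$ of agents and $C$ of categories, and days $1,\dots,T$.
Day $t$ has a \emph{supply} $s_t$, and category $c$ has a \emph{daily quota}
$q_{c,t}$ on that day. These are nonnegative integers. Each agent $a$ is eligible
for some categories, is available on some days, and has a \emph{priority factor}
$\alpha_a>0$. The largest and smallest priority factors are $\alpha_{\max}$ and
$\alpha_{\min}$. All agents share a \emph{discount factor} $\delta\in(0,1)$.

An \emph{assignment} is a triple $(a,c,t)$ such that $a$ is eligible for $c$ and
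available on day $t$. Its utility is $\alpha_a\delta^{t-1}$, and $u(S)$ is the
total utility of a set $S$ of assignments. A \emph{matching} is a set of
assignments with at most one for each agent, at most $s_t$ on each day $t$, and
at most $q_{c,t}$ in each category $c$ on each day $t$.

\paragraph{Model 2:}
Each category $c$ also has a nonnegative integer \emph{overall quota} $q_c$, and
a matching may have at most $q_c$ assignments in $c$ over all days together. To
treat the models uniformly, we put $q_c=\infty$ in Model~1.

\medskip
In both models, every subset of a matching is a matching. Let $\OPT$ be the
largest utility of a matching. An \emph{online} algorithm must fix the
assignments of day $t$ without knowing who is available after day $t$. It is
\emph{$R$-competitive} if its output $M$ always satisfies $\OPT\le R\cdot u(M)$.

\subsection{Our Contributions}
We give a new proof of the following result, which is Theorem~2
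of~\cite{Ganesh}.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:greedy} is online and runs in polynomial time. However it
breaks ties, it is
\begin{enumerate}
\item[(i)] $(1+\delta)$-competitive in Model~1, and
\item[(ii)] $\bigl(1+\delta+(\alpha_{\max}/\alpha_{\min})\delta\bigr)$-competitive
in Model~2.
\end{enumerate}
\end{theorem}

Both bounds follow by summing the inequality of Lemma~\ref{lem:exchange} over the
days. That lemma replaces the four lemmas and two charging schemes
of~\cite{Ganesh}, and it is proved directly from the definitions. The only
outside result we use is that minimum cost circulations can be computed
efficiently, and we use it only for the running time. The offline and
game-theoretic results of~\cite{Ganesh} are neither used nor reproved.

\section{Online Algorithm for Both Models}
\emph{Outline of the Algorithm:}
Write $M_t$ for the set of assignments chosen on day $t$, and put
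$M_{<t}=M_1\cup\dots\cup M_{t-1}$, so that $M_{<1}=\emptyset$. Each day the
algorithm extends its matching by the most valuable set that fits.

\begin{algorithm}
\caption{The greedy algorithm of~\cite{Ganesh}}\label{alg:greedy}
\textbf{Input:} An instance of Model~1 or Model~2\\
\textbf{Output:} A matching $M$
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Among all sets $S$ of day-$t$ assignments for which $M_{<t}\cup S$ is a
matching, let $M_t$ be one of maximum utility.
\ENDFOR
\RETURN $M=M_1\cup\dots\cup M_T$
\end{algorithmic}
\end{algorithm}

\paragraph{Running time:}
Let $A_t$ be the set of agents who are available on day $t$ and do not occur in
$M_{<t}$. Let $r_c$ be $q_c$ minus the number of assignments of $M_{<t}$ in
category $c$. The candidates $S$ in line~2 are exactly the $b$-matchings of size
at most $s_t$ in the eligibility graph between $A_t$ and $C$, where agents have
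capacity $1$ and $c$ has capacity $\min(q_{c,t},r_c)$. So
Algorithm~\ref{alg:greedy} is Algorithm~1 of~\cite{Ganesh} in Model~1 and their
Algorithm~2 in Model~2, and it uses no information about later days.

Line~2 is solved by the usual flow network. Add two nodes $\sigma,\tau$ to
$A_t\cup C$, and take the following arcs:
\begin{itemize}
\item $\sigma\to a$, of capacity $1$, for each $a\in A_t$;
\item $a\to c$, of capacity $1$, whenever $a\in A_t$ is eligible for $c$;
\item $c\to\tau$, of capacity $\min(q_{c,t},r_c)$, for each $c\in C$;
\item $\tau\to\sigma$, of capacity $s_t$.
\end{itemize}
The arc $\sigma\to a$ costs $-\alpha_a$, and the other arcs cost $0$. Reading off
the arcs $a\to c$ that carry flow gives a bijection between integral circulations
and candidates $S$, under which the cost is $-u(S)/\delta^{t-1}$. A network with
integer capacities and rational costs has an integral minimum cost circulation,
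and one can be found in polynomial time~\cite{Ahuja}. With the input numbers
given as rationals, the algorithm therefore runs in polynomial time.

\subsection{Exchange Argument}
Fix an instance and any run of the algorithm. For $1\le t\le T+1$, a \emph{plan
from day $t$} is a set $N$ of assignments on days $t,\dots,T$ such that
$M_{<t}\cup N$ is a matching. The empty set is always a plan. Let $V_t$ be the
largest utility of a plan from day $t$. Then $V_1=\OPT$ and $V_{T+1}=0$. Put
$\rho=0$ in Model~1 and $\rho=\alpha_{\max}/\alpha_{\min}$ in Model~2.

\begin{lemma}\label{lem:exchange}
For every day $t$, we have $V_t-V_{t+1}\le(1+\delta+\rho\delta)\,u(M_t)$.
\end{lemma}

\begin{proof}
Take a plan $N$ from day $t$ with $u(N)=V_t$, and shrink it in three steps.
\begin{enumerate}
\item Delete all its assignments on day $t$. They form a candidate in line~2, so
we lose at most $u(M_t)$. Everything that remains is on day $t+1$ or later.
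\item For each $(a,c,t)\in M_t$, delete the remaining assignment of agent $a$, if
there is one. It is worth at most
$\alpha_a\delta^{t}=\delta\cdot\alpha_a\delta^{t-1}$, so in total we lose at most
$\delta\,u(M_t)$.
\item In Model~2 only: for each $(a,c,t)\in M_t$ in turn, delete one remaining
assignment in category $c$, if there is one. It is worth at most
$\alpha_{\max}\delta^{t}\le\rho\delta\cdot\alpha_a\delta^{t-1}$, so in total we
lose at most $\rho\delta\,u(M_t)$.
\end{enumerate}
Let $N'$ be what is left. We check that $U=M_{<t}\cup M_t\cup N'$ is a matching.
Both $M_{<t}\cup M_t$ and $M_{<t}\cup N'$ are matchings, and $M_t$ and $N'$ have
no day and no agent in common. So only an overall quota $q_c$ of Model~2 could be
violated. If $N'$ has no assignment in $c$, then $U$ has the same assignments in
$c$ as the matching $M_{<t}\cup M_t$. Otherwise Step~3 deleted an assignment in
$c$ for every assignment of $M_t$ in $c$, and $U$ has no more assignments in $c$
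than the matching $M_{<t}\cup N$.

Hence $N'$ is a plan from day $t+1$, and
$V_{t+1}\ge u(N')\ge V_t-(1+\delta+\rho\delta)\,u(M_t)$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
We saw above that the algorithm is online and runs in polynomial time. By
Lemma~\ref{lem:exchange},
\[
\OPT=\sum_{t=1}^{T}(V_t-V_{t+1})
\le(1+\delta+\rho\delta)\sum_{t=1}^{T}u(M_t)
=(1+\delta+\rho\delta)\,u(M).
\]
The two values of $\rho$ give (i) and (ii).\qed
\end{proof}

\begin{remark}
Choosing a new best plan each day also avoids a difficulty
in~\cite[Section~4.1, Case~1]{Ganesh}. That case considers the agents whom a
fixed optimum serves on a given day and whom the algorithm has not served
earlier. If the algorithm serves at least as many agents that day, each of them
is charged to one of those agents with at least the same priority. Under overall
quotas this is not always possible.

Take two days, $\delta=1/2$, and all supplies and quotas equal to $1$. Let agents
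$x,y,z$ have priority factors $1/5,4/5,1/5$, and let the only assignments be
$(x,c_1,1)$, $(y,c_1,2)$ and $(z,c_2,2)$. The algorithm serves $x$ and then $z$,
for utility $3/10$. The unique optimum serves only $y$, for utility $2/5$. Each
serves one agent on day~2, but $\alpha_y>\alpha_z$. The theorem itself is
unaffected: in the proof above, $x$ pays for $y$ in Step~3 of day~1.
\end{remark}

\subsection{Tight Example}
Ganesh et al.\ give two-day instances on which a run of the greedy algorithm
attains each bound. For completeness we include a symmetric version of their
examples, which applies to every deterministic online algorithm.

\begin{proposition}\label{prop:tight}
Fix $\delta\in(0,1)$ and $0<\alpha\le\beta$. No deterministic online algorithm is
$R$-competitive in Model~1 with $R<1+\delta$. None is $R$-competitive with
$R<1+\delta+(\beta/\alpha)\delta$ on the instances of Model~2 that have
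$\alpha_{\min}=\alpha$ and $\alpha_{\max}=\beta$.
\end{proposition}

\begin{proof}
For Model~2, take two days with $s_1=1$ and $s_2=2$, and categories
$c_1,c_2,c_3$. All daily and overall quotas are $1$, except that $q_{c_3,1}=0$.
For $i=1,2$, agent $a_i$ has priority factor $\alpha$ and is eligible for $c_i$
and $c_3$, and agent $b_i$ has priority factor $\beta$ and is eligible only for
$c_i$. The agents available on day~1 are $a_1$ and $a_2$.

If the algorithm serves nobody on day~1, make nobody available on day~2. It then
earns $0$, while $\OPT=\alpha$. Otherwise it chooses $(a_i,c_i,1)$ for some $i$,
and by symmetry we may take $i=1$. Make only $a_1$ and $b_1$ available on day~2.
The algorithm can serve neither, so it earns $\alpha$. However,
\[
\{(a_2,c_2,1),\ (a_1,c_3,2),\ (b_1,c_1,2)\}
\]
is a matching of utility $\alpha+\alpha\delta+\beta\delta$. For Model~1, remove
$b_1$, $b_2$ and the overall quotas. The same argument then compares $\alpha$
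with $\alpha+\alpha\delta$.\qed
\end{proof}

\section{Conclusion}
A greedy step uses up a day, some agents and, in Model~2, some overall quota.
These reduce the value of the best remaining plan by at most $1$, $\delta$ and
$(\alpha_{\max}/\alpha_{\min})\delta$ times the utility gained, and the theorem
of Ganesh et al.\ is the sum of these losses. By Proposition~\ref{prop:tight},
neither ratio can be improved by a deterministic online algorithm. We have not
considered how much randomization can help.

\end{document}
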